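\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\wmax}{w_{\max}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Max-Product for the Assignment Problem Is\\ Strongly Polynomial after a Linear Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-product belief propagation (BP) for the assignment problem needs $\Theta(n\wmax/\varepsilon)$ iterations in the worst case, where $\varepsilon$ is the gap between the two best perfect matchings. We remove the dependence on the weights without changing the algorithm. We add polynomially many nodes, and every new edge weight is a fixed linear function of the given weights and of an upper bound on their absolute values. For all real weights with a unique optimum, the optimum is preserved, and one run of BP with its standard initialization converges within $\poly(n)$ iterations. We also prove an unconditional limit to this approach. Suppose that the maximum cut problem on $n$ nodes is mapped affinely to assignment instances of size $N$, and that the beliefs of the first $T$ iterations determine every unique optimum. Then $NT\ge 2^{\Omega(\sqrt n)}$. The same bound holds for an explicit linear program with $O(n)$ variables and constraints.
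\end{abstract}

\section{Introduction}

Belief propagation (BP) is a message-passing heuristic that is exact on trees~\cite{pearl}. The assignment problem, which asks for a maximum weight perfect matching (MWM) in $K_{n,n}$, is one of the few problems for which its max-product form is known to be correct in spite of cycles. Bayati, Shah, and Sharma~\cite{bss} proved convergence within $2n\wmax/\varepsilon$ iterations. Here $\wmax$ is the largest absolute weight, and the \emph{uniqueness gap} $\varepsilon$ is the amount by which the MWM beats every other perfect matching. Holldack~\cite{holldack} showed that this bound is tight up to a factor of four, and that even a sharp approximation may take a large part of this time. So BP is only pseudo-polynomial, whereas the classical algorithms for the same problem are strongly polynomial.

One way around the gap is randomness. Salez and Shah~\cite{salez} showed that, for i.i.d.\ weights, a constant number of iterations matches almost all nodes correctly. Brunsch et al.~\cite{brunsch} gave a smoothed analysis, and Gamarnik, Shah, and Wei~\cite{gsw} built a randomized approximation scheme from repeated runs on perturbed costs. Another line of work changes the model on which BP is run, in order to reach further matching problems and linear programs~\cite{bbcz,park,ahn}. The iteration bounds obtained there still depend on a gap.

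Is the slow convergence found in~\cite{holldack} a property of the algorithm, or of the form in which the instance is handed to it? The question is meaningful only if the preprocessing cannot solve the problem. As in the theory of extended formulations, we therefore allow only a fixed graph whose weights depend linearly on the input. Nothing is rounded, and BP is run once.

Theorem~\ref{thm:main} shows that such an extension removes the gap: BP converges within a number of iterations that is polynomial in $n$ alone. The proof uses the iterations before convergence as a computation, which supplies the original nodes with optimal dual prices. The added graph contains a Boolean circuit for the assignment problem with small integer weights, and the degree of our polynomial is large. The result is thus about what BP can do, and is not meant as a practical method.

The main obstacle is that BP for the assignment problem never adds two messages. It can only select a message and combine it with an edge weight. We call computations of this kind \emph{min-max programs}, and Theorem~\ref{thm:program} gives such programs of polynomial size for the weight of an MWM. The closest earlier work concerns circuits that may add computed values. For the assignment problem, $(\max,+)$-circuits need exponential size~\cite{jerrum}. Hertrich and Sering~\cite{hertrich} asked for exact ReLU networks of polynomial size, and $(\max,+,-)$-circuits of polynomial size were recently obtained from a general conversion of efficient optimization algorithms into circuits~\cite{virtual}. Theorem~\ref{thm:program} strengthens that result for the assignment problem, since min-max programs can be exponentially larger than such circuits (Proposition~\ref{prop:sep}).

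No general conversion is possible for BP. Holldack closes by asking when the intermediate beliefs of BP can be of use, in particular for hard problems. Theorem~\ref{thm:lower} gives a negative answer for exact solutions by affine reduction to the assignment problem. It holds for the maximum cut problem, and also for a linear program of polynomial size. It needs no complexity assumption and allows any decoding of the beliefs. In this sense it is a counterpart, for BP stopped at any time, of the lower bounds of Fiorini et al.~\cite{fiorini} for linear programming formulations.

Section~\ref{sec:results} states the results. Sections~\ref{sec:main}, \ref{sec:program}, and~\ref{sec:lower} contain the three proofs, and Section~\ref{sec:conclusions} lists open questions.

\section{BP for the Assignment Problem}\label{sec:results}

Let $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$ be the two sides of $K_{n,n}$, and let $w_{ij}\in\R$ be the weight of $\{\alpha_i,\beta_j\}$. We write $\opt(w)$ for the weight of an MWM and $[n]$ for $\{1,\dots,n\}$. We use the scalar form of BP from~\cite{bss} and count iterations from one. On any weighted graph, the \emph{message} from $u$ to a neighbor $v$ in iteration $t$ is given by
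\begin{equation}\label{eq:bp}
m^1(u,v)=w_{uv},\qquad m^{t+1}(u,v)=w_{uv}-\max_{x\ne v}m^t(x,u),
\end{equation}
where $x$ ranges over the neighbors of $u$ and $\max\emptyset=-\infty$. The \emph{belief} of $u$ in iteration $t$ is the set of edges that carry a largest message $m^t(\cdot,u)$. BP \emph{converges to $M$ within $T$ iterations} if, in every iteration $t\ge T$, the belief of each node consists of its edge in $M$ only.

\begin{theorem}[Bayati, Shah, Sharma~\cite{bss}]\label{thm:bss}
If the MWM of $K_{n,n}$ is unique, then BP converges to it within $\lceil 2n\wmax/\varepsilon\rceil+O(1)$ iterations.
\end{theorem}

For $n\ge3$ and small $\varepsilon$, the instances of~\cite{holldack} need about $n\wmax/(2\varepsilon)$ iterations. Now regard $K_{n,n}$ as a subgraph of a larger graph $K_{N,N}$ in which the original edges keep their weights.

\begin{theorem}\label{thm:main}
For every $n\ge2$ one can construct in time $\poly(n)$ numbers $N,T\le\poly(n)$, a perfect matching $M_0$ of the new nodes of $K_{N,N}$, and a rational linear form $W_e(w,\bar w)$ for every new edge $e$, such that the following holds. Let $w\in\R^{n\times n}$ have a unique MWM $M^*$, let $\bar w\ge\wmax$, and give every new edge $e$ the weight $W_e(w,\bar w)$. Then $M^*\cup M_0$ is the unique MWM of $K_{N,N}$, and BP converges to it within $T$ iterations.
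\end{theorem}

For nonnegative weights we may take $\bar w=\sum_{i,j}w_{ij}$, and the extension is linear in $w$ alone. The uniqueness gap of the extension is at most that of $w$, since every perfect matching of $K_{n,n}$ can be completed by $M_0$. Hence the speedup does not come from Theorem~\ref{thm:bss}. Each message up to iteration $T$ is a signed sum of at most $T$ weights, so for rational input all numbers have polynomial length.

A \emph{min-max program}, or \emph{program} for short, is a sequence of gates. The first gate is the constant $0$. Every other gate is the maximum of some earlier gates, the minimum of some earlier gates, or $x+\ell(w)$ for one earlier gate $x$ and a fixed rational linear form $\ell$.

\begin{theorem}\label{thm:program}
For every $n$ one can construct in time $\poly(n)$ a min-max program that computes $\opt(w)$ for all $w\in\R^{n\times n}$.
\end{theorem}

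Can other problems be passed to BP in the same way? Besides the maximum cut problem we consider linear optimization over the polytope
\[
P_n=\Big\{x\in\R^{4n}_{\ge0}\;:\;\textstyle\sum_i x_i=1,\ x=(\varphi(1),\dots,\varphi(4n))\text{ for a polynomial $\varphi$ of degree at most }2n\Big\}.
\]
This is a linear program with $O(n)$ variables and constraints and with coefficients of $O(n\log n)$ bits. It is therefore solvable in polynomial time.

\begin{theorem}\label{thm:lower}
Consider either the maximum cut problem on $K_n$ or the problem $\max\{w\cdot x: x\in P_n\}$, with real weights in $[0,1]$. Fix any affine map from these weights to edge weights of $K_{N,N}$, where $N\ge2$. Suppose that the beliefs of all nodes in iterations $1,\dots,T$ determine the optimal solution on all inputs for which it is unique. Then
\[
\log(2T)\cdot\log(nNT)=\Omega(n).
\]
In particular $NT\ge2^{\Omega(\sqrt n)}$, and $T\le\poly(n)$ forces $N\ge2^{\Omega(n/\log n)}$.
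\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

In this section we assume Theorem~\ref{thm:program}. We first derive programs for suitable dual prices and show that BP stays correct once its messages agree with such prices. Then we build a graph on which BP executes these programs.

Call a program \emph{extended} if it may also contain gates $-x$ and $2x$, where $x$ is an earlier gate.

\begin{lemma}\label{lem:closure}
The following constructions take polynomial time.
\begin{enumerate}
\item[(a)] An extended program can be converted into a program that computes the values of all its gates.
\item[(b)] From programs for $f_1,\dots,f_k$ one obtains a program for any given rational linear combination of them and, for odd $k$, a program for their median.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x_0,\dots,x_s$ be the gates. For $i=0,\dots,s$ we compute $\pm2^kx_i$ for all $0\le k\le s-i$. If $x_i$ is $-x_j$ or $2x_j$, these values are already available because $j<i$. Otherwise we scale the operands and the linear form, and exchange $\max$ and $\min$ if the factor is negative.

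(b) The same scaling gives rational multiples. If the first gate of the program for $f_1$ is replaced by the output of the program for $f_2$, then all its gates increase by $f_2$. This gives sums, and the sizes add up. A sorting network gives the median.
\end{proof}

Each sum in (b) uses up a whole program. So polynomially many sums are affordable at the end of a computation, but nested sums with shared operands may not be.

Let $\opt_{ij}$ be the weight of an MWM after $\alpha_i$ and $\beta_j$ are deleted. Define \emph{prices}
\[
y(\beta_j)=-\frac1n\sum_{k}\opt_{kj},\qquad y(\alpha_i)=-\frac1n\sum_k\opt_{ik}.
\]
By Theorem~\ref{thm:program} and Lemma~\ref{lem:closure}, programs for the prices can be constructed in polynomial time.

\begin{lemma}\label{lem:prices}
Let $M^*$ be the unique MWM. For every node $u$ of $K_{n,n}$, the maximum of $w_{uv}-y(v)$ over the neighbors $v$ of $u$ is attained only at the partner of $u$ in $M^*$.
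\end{lemma}

\begin{proof}
By symmetry let $u=\alpha_i$. Let $\beta_l$ be its partner and $j\ne l$. It suffices to show
\[
w_{ij}+\opt_{kj}\le w_{il}+\opt_{kl}
\]
for all $k$, with strict inequality for $k=i$. The case $k=i$ is the uniqueness of $M^*$. For $k\ne i$, form a multigraph from a matching that attains $\opt_{kj}$, the edge $\{\alpha_i,\beta_j\}$, and $M^*\setminus\{\{\alpha_i,\beta_l\}\}$. Its weight is $\opt_{kj}+w_{ij}+\opt(w)-w_{il}$. The nodes $\alpha_k$ and $\beta_l$ have degree one and all others have degree two. So the multigraph consists of a path of odd length and of even cycles. It splits into a perfect matching and a matching that misses exactly $\alpha_k$ and $\beta_l$. Its weight is therefore at most $\opt(w)+\opt_{kl}$.
\end{proof}

The next lemma expresses complementary slackness in terms of messages; see~\cite{bbcz} for a related use of duality. Let $M$ be a perfect matching of $K_{N,N}$, and write $M(u)$ for the partner of $u$. A \emph{certificate} for $M$ is a function $Y$ on the nodes with $Y(u)+Y(v)\ge w_{uv}$ for all edges and with equality exactly on $M$. If it exists, then $M$ is the unique MWM. A side of $K_{N,N}$ is \emph{settled} in iteration $t$ if each of its nodes $u$ satisfies
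\begin{equation}\label{eq:settled}
m^t(M(u),u)\ \ge\ Y(u)\ \ge\ m^t(x,u)\qquad\text{for all neighbors }x\ne M(u).
\end{equation}

\begin{lemma}\label{lem:settled}
If one side is settled in iteration $t$, then the other side is settled in iteration $t+1$, and its nodes then believe in their edges of $M$ only.
\end{lemma}

\begin{proof}
Let $u$ be on the settled side. For $v=M(u)$, equations~\eqref{eq:bp} and~\eqref{eq:settled} give $m^{t+1}(u,v)\ge w_{uv}-Y(u)=Y(v)$. For $v\ne M(u)$ they give $m^{t+1}(u,v)\le w_{uv}-Y(u)<Y(v)$.
\end{proof}

We control the timing of BP with pendant paths. A \emph{feed} of length $L$ at a node $v_0$ is a path $v_0,v_1,\dots,v_L$ whose nodes $v_1,\dots,v_L$ have no other edges. Let $\omega_k$ be the weight of $\{v_{k-1},v_k\}$, and call this edge \emph{forced} if $L-k$ is even. By~\eqref{eq:bp},
\[
m^t(v_1,v_0)=\omega_1-\omega_2+\dots+(-1)^{t-1}\omega_t\qquad(t\le L).
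\]
Thus the feed delivers any prescribed messages $f_1,\dots,f_L$ if we set $\omega_t=(-1)^{t-1}(f_t-f_{t-1})$ with $f_0=0$. The leaf $v_L$ sends $+\infty$ from iteration $2$ on. Hence for $t>L$ the messages directed towards $v_0$ are $+\infty$ on all forced edges and $-\infty$ on all other edges of the feed.

\begin{example}
A feed with three edges of weight $5$ delivers $5,0,5,\infty,\infty,\dots$. Suppose that the other edges at $v_0$ have weights in $[-1,1]$. After each delivery of $5$ or $\infty$, the node $v_0$ sends at most $-4$ along these edges, whatever else it has received. So after the first iteration it can pass on a larger value only once, in iteration $3$.
\end{example}

As in~\cite{holldack}, we first work on a sparse graph and then complete it with \emph{light} edges of very negative weight.

\begin{lemma}\label{lem:light}
Let $G\subseteq K_{N,N}$, $N\ge2$, contain a perfect matching $M$ and have weights in $[-H,H]$. Give all other edges the weight $-\Lambda$, where $\Lambda>2\tau H$.
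\begin{enumerate}
\item[(a)] In $G$, no message on an edge of $M$ is $-\infty$, and no message on another edge is $+\infty$.
\item[(b)] Let $t\le\tau$. A message $m^t$ that is finite in $G$ has the same value in $K_{N,N}$, and this value lies in $[-tH,tH]$. If it is $+\infty$ in $G$, then it is at least $\Lambda-tH$ in $K_{N,N}$. If it is $-\infty$ in $G$ or belongs to a light edge, then it is at most $-\Lambda+tH$ in $K_{N,N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims hold for $t=1$, and (a) follows by induction directly from~\eqref{eq:bp}. For (b), note that the three ranges are disjoint. For an edge of $G$, the maximum in~\eqref{eq:bp} therefore lies in the range that corresponds to its value in $G$, and it equals that value if the latter is finite. Subtracting it from the edge weight gives the claim for $t+1$. For a light edge $\{u,v\}$, the maximum includes $m^t(M(u),u)$, which is at least $-tH$ by (a). So $m^{t+1}(u,v)\le-\Lambda+tH$.
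\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The core.} Take a program $x_0,\dots,x_s$ that computes $y(\beta_1),\dots,y(\beta_n)$. We turn it into a graph with layers $0,\dots,D$, where $D=2s+2$. Layer $0$ holds a node for $x_0$. A node for $x_i$ is created in layer $2i-1$ if $x_i$ is a minimum, and in layer $2i$ otherwise. It is joined to the nodes of its operands in the previous layer. The edge of a gate $x+\ell(w)$ has weight $\ell(w)$, and all other edges have weight $0$. Each node is copied from layer to layer, along edges of weight $0$, up to layer $D-1$. Layer $D$ holds copies of the $n$ outputs only, and we identify them with $\beta_1,\dots,\beta_n$.

Call the neighbors of a node in the previous layer its \emph{predecessors}. Put $\val=0$ in layer $0$ and
\[
\val(v)=\max\{w_{uv}-\val(u): u\text{ is a predecessor of }v\}
\]
elsewhere. By induction, the node for $x_i$ in layer $k$ has the value $(-1)^kx_i$. In particular $\val(\beta_j)=y(\beta_j)$.

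Attach a second graph of this kind, padded to the same depth, such that $\val(\alpha_i)=y(\alpha_i)$. The two graphs and $K_{n,n}$ form the \emph{core}. Let $h$ be $\bar w$ times the sum of the absolute values of all coefficients in all edge weights of the core. Then $h>0$, and all these weights and all values lie in $[-h,h]$.

\emph{The feeds.} Attach a feed of odd length $D+1$ to every new node of the core, and a feed of even length $D+2$ to every original node. The feed of a node in layer $k$ delivers $3h$ in all prescribed iterations except iteration $k+2$. In that iteration it delivers $0$ if $k=0$, and $-3h$ otherwise.

The resulting graph $G$ is bipartite, and its weights lie in $[-H,H]$ for $H=6h$. The forced edges form a perfect matching $M_0$ of the new nodes, so both sides have the same size $N$. Put
\[
M=M^*\cup M_0,\qquad \tau=D+3,\qquad Z=2\tau H,\qquad \Lambda=3\tau Z,
\]
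and complete $G$ to $K_{N,N}$ with light edges of weight $-\Lambda$. All weights are linear forms in $(w,\bar w)$ that can be written down in polynomial time.

\emph{BP on $G$.} We claim that the largest message which a core node $v$ in layer $k$ receives in iteration $k+2$ is $\val(v)$, and that it comes from a predecessor (from the feed if $k=0$). A core neighbor of $v$ that is not a predecessor lies in a layer with index at least $k$. It receives $3h$ from its feed in iteration $k+1$, so it sends at most $-2h<\val(v)$ in iteration $k+2$. By induction, a predecessor $u$ sends $w_{uv}-\val(u)$. The feed sends $0$ if $k=0$ and $-3h$ otherwise. This proves the claim.

For $k=D$ we obtain
\begin{equation}\label{eq:inject}
m^\tau(v,u)=w_{uv}-y(v)\qquad\text{for all adjacent original nodes }u,v.
\end{equation}
All other messages to original nodes in iteration $\tau$ are $-\infty$. For their feeds this holds because $\tau>D+2$. For their predecessors it holds because these receive $+\infty$ in iteration $D+2$.

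\emph{A certificate.} Set $Y(\beta_j)=y(\beta_j)$ and $Y(\alpha_i)=\max_j(w_{ij}-y(\beta_j))$. For each forced edge $\{v_{k-1},v_k\}$ of a feed, set
\[
Y(v_{k-1})=kZ,\qquad Y(v_k)=\omega_k-kZ.
\]
Then $|Y|\le2h$ on original nodes, $Y=Z$ on the other core nodes, and $|Y|\le\tau Z$ everywhere. Equality holds on the forced edges, and Lemma~\ref{lem:prices} takes care of the original edges. On every other edge of $G$ we have $Y(u)+Y(v)\ge Z-H>H$. On light edges we have $Y(u)+Y(v)\ge-2\tau Z>-\Lambda$. So $Y$ is a certificate for $M$.

\emph{Convergence on $K_{N,N}$.} We check~\eqref{eq:settled} in iteration $\tau$ for the side that contains $\alpha_1,\dots,\alpha_n$. By Lemma~\ref{lem:light}(b), messages that are $+\infty$ in $G$ are at least $\tau Z$. Messages that are $-\infty$ in $G$ or belong to light edges are at most $-\tau Z$. There are three kinds of nodes $u$.
\begin{itemize}
\item If $u=\alpha_i$, then \eqref{eq:settled} follows from~\eqref{eq:inject} and Lemma~\ref{lem:prices}, since all remaining messages are at most $-\tau Z$.
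\item If $u=v_{k-1}$ for a forced edge $\{v_{k-1},v_k\}$, then its partner sends at least $\tau Z\ge Y(u)$. By Lemma~\ref{lem:light}, all other messages are at most $\tau H\le Y(u)$.
\item If $u=v_k$ for such an edge, then by Lemma~\ref{lem:light} its partner sends at least $-\tau H\ge H-Z\ge Y(u)$. All other messages are at most $-\tau Z\le Y(u)$.
\end{itemize}
By symmetry, the other side is settled in iteration $\tau$ for the certificate built from the prices $y(\alpha_i)$. Applying Lemma~\ref{lem:settled} repeatedly to both certificates shows that all beliefs are correct from iteration $T=\tau+1$ on.
\end{proof}

\section{Proof of Theorem~\ref{thm:program}}\label{sec:program}

We follow the scheme of Tardos~\cite{tardos}: round the weights at the largest scale that still matters, solve the rounded instance, discard an edge, and repeat. Two things stand in the way. First, programs are continuous, so a truth value that depends on a tiny difference must itself be stored as a tiny number. Such truth values have to decide which large weights are added later, although computed values cannot be added. The \emph{Transport Lemma} (Lemma~\ref{lem:transport}) makes this possible. Second, every continuous comparison fails on some inputs. We handle this by taking the median of several attempts, in the spirit of the majority votes in~\cite{jukna}.

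Throughout this section programs are extended, and $\nu=n^2$. Give the step from $\alpha_i$ to $\beta_j$ the weight $c(\alpha_i,\beta_j)=w_{ij}$, and the reverse step the weight $c(\beta_j,\alpha_i)=-w_{ij}$. The weight $c(Q)$ of a walk $Q$ is the sum over its steps, so reversing a walk negates its weight. Adding terms $a_i+b_j$ to the weights $w_{ij}$ shifts all perfect matchings equally and leaves the weight of every closed walk unchanged.

Fix the root $r=\alpha_1$, and let $G$ be a connected spanning subgraph of $K_{n,n}$. Let $d(s,t)$ be the largest weight of a walk from $s$ to $t$ in $G$ with at most $2n$ steps. Define
\[
\pi(v)=d(r,v),\qquad
\lambda=\max_{s,t}\big(d(r,s)+d(s,t)+d(t,r)\big),\qquad
\hat w_{ij}=d(r,\alpha_i)+w_{ij}+d(\beta_j,r).
\]
The \emph{scale} $\lambda\ge0$ is the largest absolute weight of a closed walk at $r$ in $G$ with at most $6n$ steps. Consequently $|\pi(r)|\le\lambda$, and $|\hat w_e|\le\lambda$ for $e\in G$. Moreover, every walk $Q$ from $s$ to $t$ in $G$ with at most $2n$ steps satisfies
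\begin{equation}\label{eq:walk}
|\pi(s)+c(Q)-\pi(t)|\le\lambda.
\end{equation}
For a connected spanning subgraph $G'\subseteq G$, the corresponding quantities satisfy
\begin{equation}\label{eq:sub}
\lambda'\le\lambda,\qquad \pi(v)-\lambda\le\pi'(v)\le\pi(v).
\end{equation}

The graph $G$ will depend on $w$, so it cannot be wired into the program. Instead we keep one gate $U(u,v)$, called a \emph{cap}, for every step $(u,v)$ of $K_{n,n}$. The caps \emph{describe $G$ with range $C$} if
\[
U(u,v)\ge\pi(v)+(C+3)\lambda\ \text{ for }\{u,v\}\in G,\qquad
U(u,v)\le\pi(v)-(C+3)\lambda\ \text{ for }\{u,v\}\notin G.
\]

\begin{lemma}[Transport Lemma]\label{lem:transport}
Suppose that the caps describe $G$ with range $C$, and let $x$ be a gate. With $\poly(n)$ further gates, whose wiring depends on neither $G$ nor $C$, one can compute
\begin{enumerate}
\item[(a)] $x+d(s,t)$ for given nodes $s,t$, provided that $|x-\pi(s)|\le(C+1)\lambda$;
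\item[(b)] $x+\pi(v)$, $x+\lambda$, $x-\lambda$, and $x+\hat w_e$ for $e\in G$, provided that $|x|\le C\lambda$.
\end{enumerate}
\end{lemma}

The lemma lets us add certain computed values without repeating their computation. All that is needed from the past is stored in the caps, and these are shared by all additions.

\begin{proof}
(a) Put $x_0(s)=x$ and $x_0(v)=-\infty$ for $v\ne s$, and let
\[
x_{k+1}(v)=\max\Big\{x_k(v),\ \max_u\,\min\{x_k(u)+c(u,v),\,U(u,v)\}\Big\},
\]
where $u$ ranges over the neighbors of $v$ in $K_{n,n}$. The terms equal to $-\infty$ are known in advance and are omitted. The map $z\mapsto\min\{z+c(u,v),U(u,v)\}$ is monotone and thus commutes with maxima. Hence $x_{2n}(t)$ is the maximum, over all walks $Q$ from $s$ to $t$ in $K_{n,n}$ with at most $2n$ steps, of the number obtained from $x$ by applying these maps along $Q$.

Suppose that $Q$ lies in $G$. By~\eqref{eq:walk}, the running sum at any node $v$ of $Q$ is within $(C+2)\lambda$ of $\pi(v)$. So no cap has an effect, and the result is $x+c(Q)\ge\pi(t)-(C+2)\lambda$.

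Otherwise, let the last step of $Q$ outside $G$ end at $v$. After this step the number is at most $\pi(v)-(C+3)\lambda$. The rest of $Q$ lies in $G$, so by~\eqref{eq:walk} the result is at most $\pi(t)-(C+2)\lambda$. Since $G$ is connected, a walk of the first kind exists. Therefore $x_{2n}(t)=x+d(s,t)$.

(b) We have $|x-\pi(r)|\le(C+1)\lambda$, so (a) gives $x+\pi(v)$. For $x+\lambda$, apply (a) from $r$ to $s$, from $s$ to $t$, and from $t$ to $r$, and maximize over $s$ and $t$. For $x+\hat w_{ij}$, apply (a) from $r$ to $\alpha_i$, add $w_{ij}$, and apply (a) from $\beta_j$ to $r$. Each application is permitted by~\eqref{eq:walk}. Finally, $x-\lambda=-(-x+\lambda)$.
\end{proof}

The next lemma is the rounding step of~\cite{tardos}, adapted so that $G$ stays connected. Let $R=20n^2$.

\begin{lemma}\label{lem:delete}
Suppose that $G$ contains every MWM and that $\lambda>0$. Given $G$ and integers $z_e$ with $|z_e-R\hat w_e/\lambda|\le1$ for all $e\in G$, one can find in time $\poly(n)$ an edge of $G$ that is not a bridge and lies in no MWM.
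\end{lemma}

\begin{proof}
Solve the assignment problem on $G$ with weights $z$. This gives an optimal matching $M_z$ and dual values $p_v$ with $\sum_vp_v=z(M_z)$ and with slacks $\sigma_{uv}=p_u+p_v-z_{uv}\ge0$.

Take a closed walk of weight $\lambda$ with at most $6n$ steps. With respect to the weights $R\hat w/\lambda$ it has weight $R$. These weights have the form $p_u+p_v-\sigma_{uv}+\delta_{uv}$ with $|\delta_{uv}|\le1$. The terms $p_v$ cancel along the walk. So do the contributions of bridges, which are crossed equally often in both directions. Since $R>6n(2n+1)$, some edge $e$ that is not a bridge has $\sigma_e>2n$. We output such an edge.

An MWM $M^*$ is also optimal for $\hat w$, so $z(M^*)\ge z(M_z)-2n$. Its slacks thus sum to at most $2n$, and $e\notin M^*$.
\end{proof}

Linear forms with small coefficients take values of only a few orders of magnitude. The following version of this fact is close to a lemma of Goemans used in~\cite{radzik}.

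\begin{lemma}\label{lem:scales}
Let $w\in\R^\nu$, let $H\ge1$, and put $\Gamma=\nu\cdot\nu!\cdot H^\nu$. The nonzero numbers $|a\cdot w|$, where $a$ is an integer vector with $\|a\|_\infty\le H$, lie in at most $\nu$ intervals of the form $[s,\Gamma s]$ with $s>0$.
\end{lemma}

\begin{proof}
For $k=1,\dots,\nu$ choose such a vector $a_k$ outside the span of $a_1,\dots,a_{k-1}$ with $s_k=|a_k\cdot w|$ as small as possible. Then $s_1\le\dots\le s_\nu$. Given $a\ne0$, let $k$ be least such that $a$ lies in the span of $a_1,\dots,a_k$. The choice of $a_k$ gives $|a\cdot w|\ge s_k$. By Cramer's rule, the coefficients of $a$ in the basis $a_1,\dots,a_\nu$ have absolute value at most $\nu!H^\nu$. Hence $|a\cdot w|\le\Gamma s_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
For each integer $g\ge1$ we build a program $F_g$ of size $\poly(n,g)$. We then show that, for every $w$, all but polynomially many $F_g$ output $\opt(w)$.

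Let $C_\nu$ be the least power of two that is at least $2R$, and let $C_i=2^{\nu-i}C_\nu$. The program works in $\nu$ stages. Unless a failure, defined below, has occurred, there is a connected spanning subgraph $G_i$ after $i$ stages such that, with $\lambda_i$ denoting its scale,
\begin{enumerate}
\item[(i)] $G_i$ contains every MWM, and either $\lambda_i=0$ or $G_i$ has $\nu-i$ edges;
\item[(ii)] the current caps describe $G_i$ with range $C_i$;
\item[(iii)] there are gates $b_e$ with $b_e\ge C_i\lambda_i$ for $e\in G_i$ and $b_e\le-C_i\lambda_i$ for $e\notin G_i$.
\end{enumerate}
Initially $G_0=K_{n,n}$. We compute $\wmax=\max_e\max\{w_e,-w_e\}$ and multiply it by the least power of two that is at least $2n+6n(C_0+3)$. The result serves as every cap and every $b_e$.

\emph{Rounding.} Assume (i)--(iii) for some $i<\nu$, and omit the index $i$. We compute $\lambda$ by Lemma~\ref{lem:transport}, and $\mu=C\lambda$ by doubling. Write $\langle x\rangle=\max\{-\mu,\min\{x,\mu\}\}$. In this stage $\mu$ stands for \emph{true} and $-\mu$ for \emph{false}, so that $\min$, $\max$, and negation act as the Boolean connectives. By (iii), $\langle b_e\rangle$ is the truth value of ``$e\in G$''.

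For every edge $e$ and every integer $q\in[-R,R]$ we compute
\[
\ell_{e,q}=R\hat w_e-q\lambda,\qquad
x_{e,q}=\max\{0,\min\{2^g\ell_{e,q},4\lambda\}\},\qquad
t_{e,q}=\min\big\{\langle b_e\rangle,\ \langle C(x_{e,q}-2\lambda)\rangle\big\}.
\]
For $e\in G$, the value $\ell_{e,q}$ is obtained by $R+|q|$ applications of Lemma~\ref{lem:transport}(b), since all partial sums have absolute value at most $2R\lambda\le C\lambda$. Two further applications subtract $2\lambda$ from $x_{e,q}$. For $e\notin G$, the gate for $\ell_{e,q}$ may hold some other number, but $t_{e,q}=-\mu$ in any case.

We say that the stage \emph{fails} if
\begin{equation}\label{eq:fail}
\lambda<2^g\ell_{e,q}<3\lambda\qquad\text{for some $e\in G$ and some $q$.}
\end{equation}
Suppose that $\lambda>0$ and that the stage does not fail. For $e\in G$, the gate $t_{e,q}$ is false if $2^g\ell_{e,q}\le\lambda$ and true otherwise. In particular $t_{e,R}$ is false. Let $z_e$ be the least $q$ for which $t_{e,q}$ is false. Then $R\hat w_e/\lambda\le z_e+1$. Also $R\hat w_e/\lambda\ge z_e-1$, because either $z_e=-R$ or $\ell_{e,z_e-1}>0$.

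\emph{Deleting an edge.} The truth values $\langle b_e\rangle$ and $t_{e,q}$ thus encode a valid input for Lemma~\ref{lem:delete}. Let $G_{i+1}$ be $G$ without the edge found there. We convert this polynomial-time computation into a Boolean circuit and evaluate it on our truth values. This gives gates $b'_e$ that equal $\mu$ for $e\in G_{i+1}$ and $-\mu$ otherwise. If $\lambda=0$, then all truth values are $0$, and the same description of $b'_e$ holds with $G_{i+1}=G$. In both cases (i) and (iii) hold for $i+1$.

\emph{The new caps.} By Lemma~\ref{lem:transport}(b) we can compute
\[
U'(u,v)=b'_{\{u,v\}}+\pi(v).
\]
Let $\pi'$ and $\lambda'$ belong to $G_{i+1}$. By~\eqref{eq:sub}, we have $U'(u,v)\ge\pi'(v)+C\lambda'$ on the edges of $G_{i+1}$ and $U'(u,v)\le\pi'(v)-(C-1)\lambda'$ on all other edges. Since $C-1=2C_{i+1}-1\ge C_{i+1}+3$, property (ii) holds for $i+1$. The whole stage has added $\poly(n,g)$ gates.

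\emph{The output.} A connected spanning subgraph has at least one edge, so (i) gives $\lambda_\nu=0$. For the final graph, \eqref{eq:walk} then shows that $w_{ij}=\pi(\beta_j)-\pi(\alpha_i)$ on all its edges. As this graph contains an MWM,
\[
\opt(w)=\sum_j\pi(\beta_j)-\sum_i\pi(\alpha_i).
\]
We compute the $2n$ values $\pi(v)$ by Lemma~\ref{lem:transport}. Lemma~\ref{lem:closure} removes the gates $-x$ and $2x$ and forms this sum. The result is $F_g$, and it outputs $\opt(w)$ if no stage fails.

\emph{Counting failures.} Fix $w$, and consider the first failing stage of some $F_g$. The two positive numbers $\lambda$ and $\ell_{e,q}$ in~\eqref{eq:fail} are values at $w$ of integer linear forms with coefficients of absolute value at most $H=12nR$. By Lemma~\ref{lem:scales}, $\log_2(\lambda/\ell_{e,q})$ lies in one of $\nu^2$ intervals of length $2\log_2\Gamma$. These intervals depend on $w$ but not on $g$. By~\eqref{eq:fail}, $g$ exceeds this logarithm by less than two. Hence at most
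\[
B=\nu^2\big(2\lceil\log_2\Gamma\rceil+3\big)\le\poly(n)
\]
values of $g$ lead to a failure. So the median of $F_1,\dots,F_{2B+1}$ equals $\opt(w)$ for every $w$, and Lemma~\ref{lem:closure}(b) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We look for weights at which the problem still has several optimal solutions, while no small perturbation changes any belief. To this end we perturb the weights repeatedly. Logarithmically many suitable perturbations remove all essential ties from a program, but our two problems can keep a tie for much longer. The first part adapts the length-doubling argument that Fenner, Gurjar, and Thierauf~\cite{fgt} use to isolate a perfect matching.

In this section programs may add arbitrary real affine forms. The \emph{depth} of a program is the length of a longest chain of operands. A \emph{move} from a point $w$ proceeds as follows. We are given a finite set of nonzero vectors. We choose any direction $v$ that is orthogonal to none of them, and replace $w$ by $w+\eta v$ for a sufficiently small $\eta>0$.

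\begin{lemma}\label{lem:isolation}
Consider a program with $S$ gates and depth at most $2^k$, and any starting point. One can supply at most $S^4$ vectors in each move such that, whichever directions are chosen,
\begin{enumerate}
\item[(a)] after $k$ moves, every gate is an affine function near the current point;
\item[(b)] after $k+1$ moves, the difference of any two gates has constant sign (positive, negative, or zero) near the current point.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw an arc from every gate to each of its operands. Label the arc of a gate $x+\ell$ with $\ell$, and all other arcs with $0$. The \emph{form} of a path is the sum of its labels. An arc from $x$ to $x'$ with label $\ell$ is \emph{tight} at $w$ if $x(w)=x'(w)+\ell(w)$. Every gate has a tight path to the first gate, and the forms of two tight paths with the same ends agree at $w$. By continuity, an arc that is tight at a point close enough to $w$ is also tight at $w$.

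Call $w$ \emph{$L$-rigid} if any two tight paths with the same ends and at most $L$ arcs have identical forms. Every point is $1$-rigid. Let $w$ be $L$-rigid. A tight path with at most $2L$ arcs splits into two paths with at most $L$ arcs, so its form is determined by its ends and the splitting gate. Pairs of such paths with the same ends therefore have at most $S^4$ distinct differences of forms. These differences vanish at $w$, so those that are not identically zero have nonzero gradients. We supply these gradients. After the move, none of these nonzero differences vanishes, and no new arc is tight. So the new point is $2L$-rigid.

After $k$ moves, all tight paths from a gate to the first gate have the same form. Near the current point the gate equals this form, which proves (a). For (b), supply the gradients of those differences of two gates that vanish at the current point but not identically near it. After this move, each difference is either nonzero or locally identically zero.
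\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By~\eqref{eq:bp}, the signed message $(-1)^{t+1}m^{t+1}(u,v)$ is an affine form plus the maximum (for even $t$) or the minimum (for odd $t$) of signed messages $(-1)^tm^t(x,u)$. So the first $T$ iterations form a program with at most $4N^2T$ gates and depth at most $2T$. Put
\[
K=(4N^2T)^4,\qquad k=\lceil\log_2(2T)\rceil+1.
\]
Start with all weights equal to $1/2$. By Lemma~\ref{lem:isolation}, after $k$ small moves with at most $K$ given vectors each, all beliefs in iterations $1,\dots,T$ are constant near the current point.

Suppose that two different cuts, or two different vertices of $P_n$, are optimal at this point. Both are vertices of the underlying polytope, so each becomes the unique optimum after an arbitrarily small perturbation. We then have two inputs with different unique optima and the same beliefs, contrary to the assumption. It remains to preserve a tie for as many moves as possible. Recall that, for small $\eta$, the optimal solutions for $w+\eta v$ are those optimal solutions for $w$ that are best for $v$.

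\emph{Maximum cut.} Encode cuts by vectors $x\in\{-1,1\}^n$ with $x_n=1$. The weight of $x$ is $\sum_{i<j}w_{ij}(1-x_ix_j)/2$. Initially the most balanced cuts are optimal, and there are at least $2^{n-1}/(n+1)$ of them. As in~\cite{fiorini}, we use squared linear equations to single out faces.

Regard each given vector as a nonzero symmetric matrix $A$ with zero diagonal. Such a matrix has a nonzero row whose last entry is zero: take the last row if it is nonzero, and any nonzero row otherwise. The linear form given by this row vanishes on at most a fraction $1/(K+1)$ of the grid $[K+1]^{n-1}$. Hence there are $c_1,\dots,c_{n-1}\in[K+1]$ such that $Ac\ne0$ for all given $A$ and every choice of $c_n$. The sum $\sum_{j<n}c_jx_j$ takes at most $2n(K+1)$ values. So we can choose an integer $c_n$ such that $c\cdot x=0$ for at least a fraction $1/(2n(K+1))$ of the currently optimal cuts.

Now pick $c'\in\R^n$ with $\|c'-c\|_1<1$ and $c'\cdot Ac\ne0$ for all given $A$, and set $v_{ij}=c_ic'_j+c_jc'_i$. The inner product of $v$ with the vector of $A$ is $c'\cdot Ac$, so $v$ is a permitted direction. The $v$-weight of a cut $x$ is a constant minus $(c\cdot x)(c'\cdot x)/2$. This product is zero if $c\cdot x=0$ and positive otherwise. Thus all optimal cuts with $c\cdot x=0$ stay optimal. Since only one cut may survive $k$ moves,
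\[
k\log_2\big(2n(K+1)\big)\ge n-1-\log_2(n+1).
\]

\emph{The polytope $P_n$.} For $J\subseteq[4n]$ with $|J|\le n$, let $F_J$ be the face on which the coordinates in $J$ vanish. It contains a positive multiple of the value vector of $\varphi(i)=\prod_{j\in J}(i-j)^2$, which is positive outside $J$. Hence the differences of points of $F_J$ span the space $L_J$ of all value vectors of polynomials of degree at most $2n$ that vanish on $J$ and have coordinate sum zero. We have $\dim L_J\ge2n-|J|\ge1$, so $F_J$ has at least two vertices. Initially the optimal face is $F_\emptyset$.

Assume that $k(\log_2K+1)\le n$, and let $F_J$ be the current optimal face. Every nonzero vector of $L_\emptyset$ is nonzero in at least half of its coordinates. Choosing greedily, we find at most $\log_2K+1$ coordinates that meet the supports of all given vectors in $L_\emptyset$. Add them to $J$ to obtain $J'$. By our assumption $|J'|\le n$ during all $k$ moves, and no given vector lies in $L_{J'}$.

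The negated indicator vector of $J'$ is orthogonal to $L_{J'}$ and is maximized exactly on $F_{J'}$. The same holds for all nearby $v\in L_{J'}^\perp$, and a generic such $v$ is orthogonal to no given vector. After this move the optimal face is $F_{J'}$. So a tie survives all $k$ moves, which is impossible. Therefore $k(\log_2K+1)>n$.

In both cases we obtain $\log(2T)\cdot\log(nNT)=\Omega(n)$.
\end{proof}

The same lemma shows that Theorem~\ref{thm:program} cannot be obtained from~\cite{virtual} by a general simulation of circuits. A $(\max,+,-)$-circuit may apply each of its three operations to any two inputs or earlier gates.

\begin{proposition}\label{prop:sep}
For every $k$ there is a function of $\nu=k(k+1)+1$ real variables that has a $(\max,+,-)$-circuit of size $\poly(k)$, while every min-max program for it has $2^{\Omega(k)}$ gates.
\end{proposition}

\begin{proof}
A \emph{round} maps a vector $(s,u_0,\dots,u_{k-1},z_1,\dots,z_p)$ to $(z_j-\psi^j(s))_{j\in[p]}$, where $\psi^j$ is the $j$-th iterate of
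\[
\psi(x)=\sum_{l<k}2^l\min\{x,\max\{0,u_l\}\}.
\]
After $k$ rounds one number remains of the input. Let $f$ be its absolute value. Clearly $f$ has a circuit of size $\poly(k)$. Suppose that it has a program with $S$ gates, where $\nu S^4<2^k$. We start at $0$ and make $k$ moves. Before move $i$, the inputs of round $i$ will locally be linearly independent linear forms that vanish at the current point.

Regard the given vectors as linear forms. Each of them lies in the span of the forms $z_j-\theta^js$ for at most $p$ values of $\theta$, since $\theta$ must be a root of a nonzero polynomial of degree at most $p$. Choose $\theta\in\{0,\dots,2^k-1\}$ for which no given vector lies in this span. In the common kernel of the forms $z_j-\theta^js$, consider the directions with $s>0$, with $u_l>2^{kp}s$ if bit $l$ of $\theta$ is one, and with $u_l<0$ otherwise. They form a nonempty relatively open set, so one of them is permitted. Near the new point the round outputs the forms $z_j-\theta^js$, which are independent and vanish at that point.

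After $k$ moves, $f$ is locally the absolute value of a nonzero linear form that vanishes at the current point. This contradicts Lemma~\ref{lem:isolation}(a).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The factor $\wmax/\varepsilon$ in the convergence time of BP depends on how the assignment problem is presented. After a fixed linear extension of polynomial size, BP converges within $\poly(n)$ iterations whenever the MWM is unique. For the maximum cut problem, and even for a small linear program, no affine reduction of polynomial size lets the beliefs reveal the optimum within polynomially many iterations.

Theorem~\ref{thm:main} relies on the standard initialization and on synchronous updates, and we have not tried to keep the extension small. It would be interesting to know whether $O(n^2)$ nodes suffice, or whether the Boolean circuit can be replaced by a natural graph. Theorem~\ref{thm:lower} concerns exact solutions and a single run of~\eqref{eq:bp}. It does not cover adaptive restarts, or graphical models in which messages are added.

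Finally, which problems have small min-max programs? Our upper bound uses that the difference of two perfect matchings decomposes into cycles of one fixed graph, and that discarding edges suffices to narrow down the optimum. For matchings in non-bipartite graphs, odd-set constraints must be recorded as well. We leave open on which side of the boundary that problem lies.

\end{document}
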